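# THE COMPLEXITY OF DYNAMIC PROGRAMMING FOR SEMIALGEBRAIC PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise deterministic Markov process can be controlled by choosing one trajectory segment at a time. We determine how much computation this requires for a fixed discounted model with semialgebraic data, finitely parametrized segments, bounded costs and jump rates, and a multistage contraction property. No continuity of the costs, rates or jump kernels is assumed, and nothing is assumed about how trajectories meet the boundary. The value function can be computed to uniform accuracy $\epsilon$, together with an $\epsilon$-optimal stationary policy, in time $\exp(C\epsilon^{-c})$. Time polynomial in $1/\epsilon$ suffices if, for each state and each outcome of the noise, the decision can lead to only finitely many next states. This case includes finite menus of segments and optimal stopping. In general the exponential bound has the correct form. In an explicit model with a one-parameter family of straight segments, every $\epsilon$-optimal semialgebraic stationary policy has size exponential in a power of $1/\epsilon$, and approximating the value is NP-hard with $1/\epsilon$ in unary. Polynomially many observations nevertheless suffice to replace an unknown jump distribution, provided the contraction holds uniformly over distributions.

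**Key words.** piecewise deterministic Markov process, dynamic programming, computational complexity, semialgebraic set, capacity expansion

**AMS subject classifications.** 93E20, 90C39, 68Q25, 14P10

## 1. Introduction.

This paper gives algorithms with guaranteed error, and corresponding lower bounds, for the optimal control of piecewise deterministic Markov processes (PDPs) whose value functions may be discontinuous.

A PDP follows a deterministic path in a state space $E\subset\mathbb R^p$ until it jumps, either at a random time governed by an intensity or on reaching a boundary $E_\partial$. A stochastic kernel then supplies the new state. The standard reference is Davis [10]. Almudevar [1] proposed taking a whole trajectory segment as the decision. The value function $J^*$ is then the fixed point of a discrete time operator $T$, and can be sought by iterating $T$ when the segments are numerically tractable, for instance when they depend on finitely many parameters.

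Two questions remain. The first concerns the boundary. Assumptions (B.4) and (B.5) of [1] require the hitting time to be continuous, and require the segments that hit the boundary to be separated from those that miss it. They fail in the capacity expansion problem of Davis et al. [11], which is modified in [1] for that reason. The viscosity solution theory of Davis and Farid [12] likewise needs a nontangency condition. The second question is whether the iteration can be carried out to a prescribed accuracy, and at what cost. Without such assumptions $J^*$ can be discontinuous, and a good policy may steer exactly onto a set of measure zero.

Existing uniform error bounds mostly rest on Lipschitz conditions. These are imposed on transition densities by Chow and Tsitsiklis [7], on the value function by Grover et al. [17], and on the data, including the hitting time, in the methods for stopping and impulse control of PDPs in [13, 14]. For finite action sets, the Monte Carlo method of Beck et al. [3] estimates the value at a given state in polynomial time, but does not produce a description valid at all states. Symbolic dynamic programming [21] handles piecewise defined data by exact finite horizon iteration, when the operations can be performed in closed form.

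We replace regularity by semialgebraic structure. Consider a fixed discounted model with bounded costs and rates that satisfies (S.1)–(S.4) of section 3, the last of which is a contraction condition. We prove the following.

1. A uniform $\epsilon$-approximation of $J^*$ and an $\epsilon$-optimal stationary policy can be computed in time $\exp(C\epsilon^{-c})$ (Theorem 3.3). The state space may be unbounded, and an optimal policy need not exist.
2. Under the finite branching condition (F), a deterministic algorithm does this in time polynomial in $1/\epsilon$ (Theorem 4.1). The condition allows a continuum of decisions to affect costs and probabilities, but not to move the next state through a continuum.
3. One parameter that does move the next state can force exponential size and NP-hardness, even when the boundary assumptions of [1] hold (Theorem 5.1). No exponent $c$ serves for all models (Proposition 5.2).
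4. If the contraction is uniform over jump distributions, an unknown distribution may be replaced by a sample of polynomial size (Theorem 6.1).

To my knowledge these are the first such bounds for PDP control without continuity or boundary hypotheses. Several ingredients are borrowed. Approximation of parametrized volumes by finite averages appears in Koiran [18]. Comparing states through coupled futures underlies bisimulation metrics [15], and fixing noise sequences in advance is the idea of Ng and Jordan [20]. Repeated thinning of a sample comes from discrepancy theory [6]. The lower bounds adapt the doubling device of Fischer and Rabin [16] and Davenport and Heintz [9], with a random jump in place of a universal quantifier.

Section 2 collects the algebraic tools. Section 3 defines the model and gives the general algorithm. The polynomial time algorithm is in section 4 and the lower bounds are in section 5. Section 6 treats arbitrary jump distributions and capacity expansion, and section 7 records the limits of the results.

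## 2. Semialgebraic step functions.

A set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities with integer coefficients. A map is semialgebraic if its graph is. A *step function* takes finitely many rational values, each on a semialgebraic set.

The *size* of such an object is the length in bits of its description. All coefficients of each polynomial up to its degree are written out, so the size is at least the sum of the degrees. Time is counted in bit operations, and $\|\cdot\|$ is the supremum norm.

The number of variables will always be bounded by a constant of the model. In that case cylindrical algebraic decomposition gives the following facts (Collins [8]; see [2, Chapters 5 and 11]).

- (R.1) Quantifiers can be eliminated from a first order formula over the reals in polynomial time.
- (R.2) The sign vectors taken by a list of polynomials on a semialgebraic set can be enumerated in polynomial time. In particular, there are polynomially many.
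- (R.3) If a semialgebraic set $W\subset X\times\mathbb R^\kappa$ has nonempty sections over $X$, a semialgebraic selection can be computed in polynomial time. If the sections are finite, their cardinalities are bounded.

For the selection, choose one cell of $W$ over each cell of $X$ and lift one coordinate at a time. In an interval take the midpoint, a point at unit distance from its only endpoint, or zero.

By (R.2), averages, products and roundings of step functions can be formed in polynomial time. By (R.1), so can compositions with a fixed semialgebraic map, and minima or maxima over the sections of a fixed semialgebraic set. Integration is handled by the grid
$$G_N=\{0,1/N,\dots,(N-1)/N\}^m .$$

LEMMA 2.1. *If $\psi$ is a step function of size $s$ on $X\times[0,1]^m$, then for every $x\in X$*
$$\Big|\int_{[0,1]^m}\psi(x,\omega)\,d\omega-N^{-m}\sum_{\omega\in G_N}\psi(x,\omega)\Big|\le \frac{2ms\|\psi\|}{N}.$$

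*Proof.* Fix $x$ and all but one coordinate of $\omega$. The defining polynomials that do not vanish identically on this line have at most $s$ roots in total. On an interval $[i/N,(i+1)/N)$ without such a root, $\psi$ is constant. Each other interval contributes an error of at most $2\|\psi\|/N$. Now replace the $m$ integrals by averages one at a time. $\square$

Call a bounded function on a semialgebraic set *tractable* if an algorithm, given $n$, produces in time polynomial in $n$ a step function uniformly within $1/n$ of it. Tractable functions are Borel measurable.

LEMMA 2.2. *Bounded semialgebraic functions are tractable. Tractability is preserved by:*

(i) *composition with a semialgebraic map, and extension by zero;*

(ii) *infima and suprema over the nonempty sections of a semialgebraic set;*

(iii) *integration over $[0,1]^m$;*

(iv) *substitution into a Lipschitz function on a compact rational box, provided this function can be evaluated at a rational point within $1/n$ in time polynomial in $n$ and the length of the point.*

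*In particular, sums and products of tractable functions are tractable.*

*Proof.* For bounded semialgebraic $f$, use $\lfloor nf\rfloor/n$ and (R.1). For (i) and (ii), apply the operation to an approximating step function, which does not increase the error. For (iii), use Lemma 2.1 with $N$ polynomial in $n$. For (iv), clip the approximations to the box and evaluate the function at the polynomially many resulting points. $\square$

## 3. The discrete time model and a general algorithm.

Let $E_\partial$ be closed in $E$ and put $E_o=E\setminus E_\partial$. At $x\in E_o$ the controller chooses a parameter $\theta$ from a nonempty set $A_x\subset\mathbb R^\kappa$. Write $\Gamma=\{(x,\theta):\theta\in A_x\}$.

The decision determines a length $\tau(x,\theta)\in[0,\infty]$ and a path $x+\alpha(x,\theta,t)$, continuous in $t$ and starting at $x$. Let $B$ be the first time the path meets $E_\partial$, and put $t_f=\min(B,\tau)$. The path is required to lie in $E$ up to time $t_f$.

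Cost accrues at rate $l(x,\theta,t)$ and jumps occur at rate $\lambda(x,\theta,t)$. A jump at $t<t_f$ ends the stage, and the next state has law $q_o(\cdot\mid x,\theta,t)$. If a finite $t_f$ is reached, a cost $l_f(x,\theta)$ is paid and the next state has law $q_f(\cdot\mid x,\theta)$. The kernel $q_f$ may represent a boundary jump, continuation from the end of the segment, or an impulse. Either kernel may have mass less than one, the remainder going to a costless absorbing state. Costs are discounted at a rational rate $\eta>0$.

Put $S(t)=\exp(-\eta t-\int_0^t\lambda(x,\theta,v)\,dv)$, and let terms evaluated at $t_f=\infty$ be zero. The stage cost and discounted transition operator are
$$g=\int_0^{t_f}lS\,dt+l_fS(t_f),\qquad QJ=\int_0^{t_f}\lambda S\,q_oJ\,dt+S(t_f)\,q_fJ .$$
Note that $Q1\le1$. Define
$$TJ(x)=\inf_{\theta\in A_x}(g+QJ)(x,\theta),\qquad UJ(x)=\sup_{\theta\in A_x}QJ(x,\theta).$$

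We make the following assumptions.

- (S.1) $E,E_\partial,\Gamma,\tau$ and $\alpha$ are semialgebraic.
- (S.2) $\lambda,l,l_f$ are nonnegative and tractable.
- (S.3) There are semialgebraic maps $R_o,R_f$ into $E_o$ and tractable weights $\rho_o,\rho_f\ge0$ such that, with $\omega$ ranging over a unit cube,
$$q_oJ=\int \rho_o(x,\theta,t,\omega)J(R_o(x,\theta,t,\omega))\,d\omega,\qquad q_fJ=\int \rho_f(x,\theta,\omega)J(R_f(x,\theta,\omega))\,d\omega .$$
- (S.4) $\|U^r1\|<1$ for some integer $r\ge1$.

*Remark.* By (R.1), $B$ and $t_f$ are semialgebraic, whatever their discontinuities. Assumption (S.3) admits deterministic resets, atoms and singular laws as well as densities. Assumption (S.4) holds with $r=1$ if $t_f$ is bounded away from zero. It is a multistage form of (D.1) in [1].

The model is fixed throughout. Constants, including the exponents implicit in the word "polynomial," may depend on it and may be built into the algorithms. We take $1/\epsilon$ to be an integer.

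LEMMA 3.1. *Under (S.1)–(S.3), $g$ is tractable and, for some cube $\Omega=[0,1]^m$,*
$$QJ(x,\theta)=\int_\Omega\rho(x,\theta,\omega)J(R(x,\theta,\omega))\,d\omega, \tag{3.1}$$
*where $R$ is semialgebraic and $\rho\ge0$ is tractable.*

*Proof.* The mean rate $\bar\lambda=\int_0^1\lambda(x,\theta,vt)\,dv$ is tractable. We have $(1+t)^2S(t)=F(t/(1+t),\bar\lambda)$, where
$$F(u,v)=(1-u)^{-2}\exp\big(-(\eta+v)u/(1-u)\big),\qquad F(1,v)=0 .$$
This function satisfies Lemma 2.2(iv) for $0\le u\le1$ and bounded $v\ge0$. Hence $(1+t)^2S(t)$ and $S(t)$ are tractable.

Add a coordinate $\sigma\in[0,1]$ to the noise. For $\sigma<1/2$ put $t=2\sigma/(1-2\sigma)$, so that $dt=2(1+t)^2d\sigma$. Define
$$(\rho,R)=\begin{cases}(2(1+t)^2S(t)\lambda\rho_o,\ R_o),&\sigma<1/2,\ t<t_f,\\ (2S(t_f)\rho_f,\ R_f),&\sigma\ge1/2,\ t_f<\infty,\\ (0,\ x),&\text{otherwise.}\end{cases}$$
This gives (3.1). The same substitution and Lemma 2.2(iii) show that $g$ is tractable. $\square$

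In particular, the functions $U^k1$ and $T^k0$ are Borel. The sequence $\|U^k1\|$ is submultiplicative, so we may increase $r$ until $\|U^r1\|\le1/2$. Put $H=2r$, so that $\sum_{k\ge0}\|U^k1\|\le H$, and fix a positive integer $K\ge H\|g\|$.

Let $J^*$ be the infimum of the expected cost over all universally measurable policies, which may be randomized and history dependent. Then $J^*=TJ^*$ by [4, Proposition 9.8]. A Borel selection $\phi$ of $\Gamma$ defines a stationary policy, with cost $J_\phi\le K$. Hence $0\le T^k0\le J^*\le K$. We call $\phi$ *$\epsilon$-optimal* if $J_\phi\le J^*+\epsilon$ at every state.

If $|J-J'|\le e$, then $|TJ-TJ'|\le Ue$. Consequently
$$\|T^kJ-T^kJ'\|\le\|U^k1\|\,\|J-J'\|. \tag{3.2}$$
Thus $T^kJ\to J^*$ uniformly for bounded Borel $J$. Taking $J=0$ shows that $J^*$ is Borel, and telescoping gives
$$\|J-J^*\|\le H\|J-TJ\|. \tag{3.3}$$
Finally, iterating the inequality on the left below gives
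$$(g+QJ^*)(x,\phi(x))\le J^*(x)+\delta\ \ \forall x\quad\Longrightarrow\quad J_\phi\le J^*+H\delta. \tag{3.4}$$

LEMMA 3.2. *Given $n$ and a step function $J$ of size $s$, one can compute the following in time polynomial in $s+n+\|J\|$:*

(i) *a step function $G$ on $\Gamma$, with values in $(4n)^{-1}\mathbb Z$, such that $\|G-g-QJ\|\le1/n$;*

(ii) *the step function $T_nJ(x)=\min_{\theta\in A_x}G(x,\theta)$, and a semialgebraic selection $\phi$ attaining the minimum.*

*Moreover $\|T_nJ-TJ\|\le1/n$. If $\|J-J^*\|\le\delta$ and $1/n\le\delta$, then $\phi$ is $4H\delta$-optimal.*

*Proof.* Approximate $g$ within $1/(4n)$ and $\rho$ within $1/(4n(1+\|J\|))$ by step functions $\hat g,\hat\rho$. The function $\hat\rho\cdot(J\circ R)$ is a step function of polynomial size. By Lemma 2.1, its integral is within $1/(4n)$ of its average over a grid of polynomial size. Add $\hat g$ and round to obtain $G$. The minimum in (ii) is attained because $G$ has finitely many values, and it is computed, with $\phi$, by (R.1) and (R.3).

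Under the last hypotheses, $G$ is within $2\delta$ of $g+QJ^*$. So $(g+QJ^*)(x,\phi(x))\le J^*(x)+4\delta$, and (3.4) applies. $\square$

THEOREM 3.3. *Under (S.1)–(S.4), a deterministic algorithm computes a step function $J$ with $\|J-J^*\|\le\epsilon$, and an $\epsilon$-optimal semialgebraic stationary policy, in time $\exp(C\epsilon^{-c})$.*

*Proof.* Put $\delta=\epsilon/(4H)$, $k=r\lceil\log_2(2K/\delta)\rceil$ and $n=\lceil2k/\delta\rceil$. Let $J_0=0$ and $J_{i+1}=T_nJ_i$. By (3.2), $\|J_i-T^i0\|\le i/n$, so
$$\|J_k-J^*\|\le k/n+K2^{-k/r}\le\delta.$$
One more application of Lemma 3.2 supplies the policy.

If $s_i$ is the size of $J_i$, the next step takes time at most $(s_in)^a$ for a constant $a$. Therefore $\log(s_{i+1}n)\le(a+1)\log(s_in)$. Since $k=O(\log(2/\epsilon))$, the logarithm of the total time is at most $C\epsilon^{-c}$. $\square$

As a uniform limit of step functions, $J^*$ is continuous outside a countable union of algebraic hypersurfaces.

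## 4. Polynomial time under finite branching.

We now add one assumption.

- (F) For each $x,t,\omega$, the maps $\theta\mapsto R_o(x,\theta,t,\omega)$ and $\theta\mapsto R_f(x,\theta,\omega)$ take finitely many values.

It holds in each of the following situations.

(a) Finitely many segments are available at each state.

(b) The path and the jump maps are uncontrolled. The decision sets rates, costs and weights, and a time at which the process is stopped or sent to one of finitely many restart points.

(c) Each stage ends in a jump, and the new state has a tractable density on a fixed cube. Here the paths may depend on $\theta$ in any semialgebraic way.

THEOREM 4.1. *Under (S.1)–(S.4) and (F), a deterministic algorithm computes the step function and policy of Theorem 3.3 in time polynomial in $1/\epsilon$.*

In section 3, both the degrees and the number of the polynomials could be raised to a power at each iteration. The next two lemmas control these quantities.

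LEMMA 4.2. *Fix a semialgebraic map $R:E_o\times\Omega\to E_o$. There is a constant $C$ with the following property. Given $\omega\in G_N$ and an integer polynomial $P$ of degree at most $D\ge1$ and coefficient length at most $\ell$, one can compute in polynomial time at most $C$ integer polynomials in $x$ whose signs determine the sign of $P(R(x,\omega))$. Their degrees are at most $CD$ and their coefficient lengths are at most $C(\ell+D\log 2N)$.*

*Proof.* Write $y_i$ for the $i$th coordinate of $R(x,\omega)$. At each point of the graph of $y_i$, some defining polynomial vanishes without vanishing identically in $y_i$. Otherwise nearby values of $y_i$ would also satisfy the defining formula. Split the domain according to this polynomial and its highest nonzero coefficient. We obtain finitely many semialgebraic pieces, on each of which
$$a_i(x,\omega)\,y_i^{e_i}=f_i(x,\omega,y_i),\qquad i=1,\dots,p.$$
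Here $a_i,f_i$ are fixed integer polynomials, $e_i\ge1$, $\deg_{y_i}f_i<e_i$, and $a_i\ne0$ on the piece. Multiplying by $a_i$, we may assume $a_i>0$.

Repeated use of this relation expresses $(a_iy_i)^j$ as a polynomial of degree less than $e_i$ in $y_i$, with total degree and coefficient length $O(j)$. Hence, on the piece,
$$(a_1\cdots a_p)^DP(y)=\sum_{\nu:\ \nu_i<e_i}c_\nu(x,\omega)\,y^\nu,$$
where the $c_\nu$ have degree $O(D)$ and coefficient length $\ell+O(D)$.

Regard the $c_\nu$ for a moment as independent variables. The sign of $\sum c_\nu R(x,\omega)^\nu$ is then a semialgebraic function of $(x,\omega,c)$ that does not depend on $P$. It is determined by the signs of a fixed finite list of polynomials. Substitute $c_\nu(x,\omega)$ into this list. Do this for every piece, and include the polynomials describing the pieces. Finally, substitute the given $\omega$ and clear denominators. The stated bounds follow. $\square$

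LEMMA 4.3. *Let $\mathcal S$ be a nonempty family of subsets of a nonempty finite set $Y$, and let $1/\delta\ge2$ be an integer. In time polynomial in $|Y|+|\mathcal S|+1/\delta$ one can find a list of $n=\lceil\delta^{-2}\log_2(2|\mathcal S|)\rceil$ elements of $Y$, with repetitions allowed, such that each $A\in\mathcal S$ contains a proportion at least $|A|/|Y|-2\delta$ of the list.*

*Proof.* This is the method of conditional expectations. Put $p_A=|A|/|Y|$, and let $n_i(A)$ count those of the first $i$ choices that lie in $A$. Define
$$\Psi_i=\sum_{A\in\mathcal S}(1-\delta)^{n_i(A)}(1-\delta p_A)^{-i}.$$
The average of $\Psi_{i+1}$ over all possible next choices equals $\Psi_i$. Choosing greedily, in exact rational arithmetic, gives $\Psi_n\le|\mathcal S|$. Taking the logarithm of a single term yields
$$\frac{\delta\, n_n(A)}{1-\delta}\ge n\delta p_A-\log|\mathcal S|\ge n\delta(p_A-\delta).$$
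Thus $n_n(A)/n\ge(1-\delta)(p_A-\delta)\ge p_A-2\delta$. $\square$

*Proof of Theorem 4.1.* It suffices to achieve error $O(\epsilon)$ for all sufficiently small $\epsilon$.

*Step 1: removing the decision from $R$.* By (F) and (R.3), the sets $\{R(x,\theta,\omega):\theta\in A_x\}$ have at most $b$ elements, for a constant $b$. List them lexicographically as $R^1(x,\omega),\dots,R^b(x,\omega)$, repeating the last if necessary. These maps are semialgebraic.

Add a noise coordinate that selects $i\in\{1,\dots,b\}$ uniformly, and let the next state be $R^i(x,\omega)$. Give it weight $b\rho$ if $i$ is the least index with $R^i(x,\omega)=R(x,\theta,\omega)$, and weight zero otherwise. This leaves $Q$ unchanged. We may therefore assume that $R=R(x,\omega)$ in (3.1), with $0\le\rho\le M$ for an integer $M$.

Put
$$V_j=T^j0,\qquad k=r\lceil\log_2(K/\epsilon)\rceil,\qquad L=2+7K+4M,\qquad \delta=\epsilon L^{-k}.$$
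Then $\|V_k-J^*\|\le\epsilon$, and $1/\delta$ is polynomial in $1/\epsilon$. Say that a family of polynomials *separates* $x$ and $x'$ if its sign vectors at these points differ.

*Step 2: comparing states over one stage.* Take step functions $\hat g,\hat\rho$ within $\delta$ of $g,\rho$. By Lemma 2.1, there is a grid of polynomial size on which the average of
$$|\hat\rho(x,\theta,\omega)-\hat\rho(x',\theta',\omega)|$$
is always within $\delta$ of its integral. Let $v(x,\theta)$ be the vector consisting of $\hat g(x,\theta)$ and the values of $\hat\rho(x,\theta,\cdot)$ on this grid.

By (R.2), $v$ takes polynomially many values. For each value $v_0$, eliminate the quantifier from "$v(x,\theta)=v_0$ for some $\theta\in A_x$." Let $\mathcal P$ be the family of all resulting polynomials. It is computed in polynomial time.

Suppose $\mathcal P$ does not separate $x$ and $x'$. For each $\theta\in A_x$ there is then a $\theta'\in A_{x'}$ with $v(x,\theta)=v(x',\theta')$, and conversely. For such a pair the stage costs differ by at most $2\delta$, and the weights differ by at most $3\delta$ in $L^1(\Omega)$. Since $0\le V_j\le K$,
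$$|V_{j+1}(x)-V_{j+1}(x')|\le(2+3K)\delta+M\int|V_j(R(x,\omega))-V_j(R(x',\omega))|\,d\omega. \tag{4.1}$$

*Step 3: comparing states over $k$ stages.* We construct lists $\mathcal F_0,\dots,\mathcal F_k$ whose entries are finite families of polynomials. Let $d_j(x,x')$ be the proportion of entries of $\mathcal F_j$ that separate $x$ and $x'$. We shall ensure that
$$|V_j(x)-V_j(x')|\le L^j\big(d_j(x,x')+\delta\big)\qquad\forall x,x'\in E_o. \tag{4.2}$$
The list $\mathcal F_0=(\mathcal P)$ satisfies this because $V_0=0$.

Given $\mathcal F_j$, apply Lemma 2.1 to the step function $d_j(R(x,\omega),R(x',\omega))$ to choose a grid $G_{N_j}$ with error at most $\delta$. For each entry $\mathcal Q$ of $\mathcal F_j$ and each $\omega\in G_{N_j}$, form the family consisting of $\mathcal P$ and the polynomials that Lemma 4.2 assigns to $\omega$ and the members of $\mathcal Q$.

Let $d'(x,x')$ be the proportion of these new families that separate $x$ and $x'$. If $\mathcal Q$ separates $R(x,\omega)$ and $R(x',\omega)$, the family belonging to $(\mathcal Q,\omega)$ separates $x$ and $x'$. Hence
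$$\int d_j(R(x,\omega),R(x',\omega))\,d\omega\le d'(x,x')+\delta .$$
If $\mathcal P$ separates $x$ and $x'$, then $d'=1$. Otherwise (4.1) applies. In both cases, (4.2) gives
$$|V_{j+1}(x)-V_{j+1}(x')|\le(2+3K)\delta+(K+M)L^j\big(d'(x,x')+2\delta\big). \tag{4.3}$$

Let $Y$ index the new families. Each pair $(x,x')$ determines the subset of $Y$ that separates it. These subsets can be enumerated by applying (R.2) to all the new polynomials and taking pairs of sign vectors. Lemma 4.3 then supplies a list $\mathcal F_{j+1}$ with $d'\le d_{j+1}+2\delta$. By (4.3) and the choice of $L$, this proves (4.2) for $j+1$.

*Step 4: the size of the lists.* Let $s_j$ be the total size of $\mathcal F_j$. The number $N_j$, the number of subsets of $Y$ just enumerated, and the time needed to construct $\mathcal F_{j+1}$ are all polynomial in $s_j/\delta$.

Suppose $s_i\le2^{1/\delta}$ for all $i\le j<k$. Then $\log N_i=O(1/\delta)$, and $\mathcal F_{j+1}$ has $O(\delta^{-3})$ entries. Each entry arises from $\mathcal P$ by $j+1$ rounds of applying Lemma 4.2 and adjoining $\mathcal P$. Its number of polynomials, their degrees and their coefficient lengths are therefore at most $C_1^{j+1}\delta^{-C_2}$.

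Since $k=O(\log(1/\delta))$, we obtain $s_{j+1}\le\delta^{-C_3}$, with $C_3$ independent of $j$ and $\epsilon$. For small $\epsilon$ this is at most $2^{1/\delta}$, so the induction continues. Thus all the lists are computed in polynomial time.

*Step 5: iteration on a fixed partition.* Partition $E_o$ by the sign vector of all the polynomials in $\mathcal F_k$. This partition has polynomial size. Within a class $d_k=0$, so (4.2) shows that $V_k$ varies by at most $\epsilon$, and $J^*$ by at most $3\epsilon$.

Let $\Pi$ replace a function on each class by its infimum over that class. Then $\Pi$ is nonexpansive and $\|\Pi J^*-J^*\|\le3\epsilon$. With $n=r/\epsilon$, put $J_0=0$ and $J_{i+1}=\Pi T_n^rJ_i$. By (3.2) and Lemma 3.2,
$$\|J_{i+1}-J^*\|\le\tfrac12\|J_i-J^*\|+4\epsilon .$$
After $O(\log(1/\epsilon))$ rounds the error is at most $9\epsilon$.

Each $J_i$ is constant on the classes, with uniformly bounded values in $(4n)^{-1}\mathbb Z$, so it has polynomial size. Since $r$ is fixed, each round takes polynomial time. A final application of Lemma 3.2 gives the policy. $\square$

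## 5. Lower bounds.

Consider the state space
$$E=\{(y,u,k,z,a,b)\in\mathbb R^6:\ 0\le y\le1,\ z\ge0,\ a\ge1,\ b\ge1\},\qquad E_\partial=\{y=1\}.$$
The segments are $\alpha(t)=(t,\theta t,0,0,0,0)$ with $\theta\in[0,1]$, followed until they reach the boundary. Take $\lambda=l=0$.

At the boundary a unit cost is paid if $|k|<1$ and $z\notin\{0,1\}$. With $\bar u=\min(1,\max(0,u))$, the process then jumps to $(0,0,k-1,z',1,1)$, where
$$z'=\bar u\sqrt{z/a}\qquad\text{or}\qquad z'=(1-\bar u^2)z/b,$$
each with probability $1/2$.

Assumptions (S.1)–(S.4) hold, since $U^21\le e^{-\eta}$. The kernel is weakly continuous, the cost is lower semicontinuous, and the hitting time $1-y$ is finite and continuous. Thus the boundary assumptions of [1] hold as well.

THEOREM 5.1. *For this model put $c_0=\log2/(\eta+\log2)$.*

(i) *Let $0<c<c_0$. For all small $\epsilon$, every step function within $\epsilon$ of $J^*$, and every $\epsilon$-optimal semialgebraic stationary policy, has size at least $\exp(\epsilon^{-c})$.*

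(ii) *It is NP-hard to compute $J^*(x)$ within $\epsilon$, given an integer state $x$ in binary and $1/\epsilon$ in unary.*

*Proof.* Put $\gamma=e^{-\eta}$ and $W_k(z)=J^*(0,0,k,z,1,1)$. Then $W_0(z)=\gamma I\{z\notin\{0,1\}\}$, and for integers $k\ge0$
$$J^*(0,0,k+1,z,a,b)=\frac\gamma2\inf\{W_k(\xi)+W_k(\zeta):\ \xi,\zeta\ge0,\ a\xi^2+b\zeta=z\}. \tag{5.1}$$
Define finite sets of integers by
$$Z_0=\{0,1\},\qquad Z_{k+1}=\{\xi^2+\zeta:\xi,\zeta\in Z_k\},$$
and put $\Delta_k=\gamma(\gamma/2)^k$. Induction in (5.1) gives
$$W_k=0\ \text{ on }Z_k,\qquad W_k\ge\Delta_k\ \text{ off }Z_k. \tag{5.2}$$

If $Z_k$ contains all integers in $[0,v]$, then $Z_{k+1}$ contains all integers $z$ in $[0,v^2/4]$. Indeed, take $\xi=\lfloor\sqrt z\rfloor$ and $\zeta=z-\xi^2\le2\xi\le v$. Since $Z_2=\{0,\dots,6\}$, the set $Z_3$ contains $0,\dots,8$. Hence
$$Z_k\supset\{0,1,\dots,4\cdot2^{2^{k-3}}\},\qquad k\ge3. \tag{5.3}$$

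(i) Let $k$ be the largest integer with $\Delta_k\ge3\epsilon$. Then $k=O(\log(1/\epsilon))$, and $2^k$ is at least a constant multiple of $\epsilon^{-c_0}$.

If $\|J-J^*\|\le\epsilon$, then (5.2) gives
$$\{z:J(0,0,k,z,1,1)\le\epsilon\}=Z_k.$$
Each point of this finite set is a root of a defining polynomial of $J$ that does not vanish identically on the line. So $J$ has size at least $|Z_k|$, and (5.3) gives the claim.

Now let $\phi$ be an $\epsilon$-optimal policy of size $s$. Starting from $(0,0,k,z,1,1)$, each of the $2^k$ sequences of coin tosses determines a terminal value $f(z)$ after $k$ jumps. The cost of $\phi$ is $\Delta_k$ times the number of sequences with $f(z)\notin\{0,1\}$. Therefore
$$Z_k=\bigcap_f f^{-1}(\{0,1\}).$$

Each $f$ is a composition of $k$ semialgebraic functions of one variable, each of size polynomial in $sk$. For such a function, the points near which it is neither constant nor strictly monotone form a finite set. This set is defined by a formula in boundedly many variables, so by (R.1) the domain splits into at most $(sk)^C$ intervals of monotonicity, counting single points as intervals.

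These counts multiply under composition. Thus $f^{-1}(\{0,1\})$ is a union of at most $2(sk)^{Ck}$ intervals. The number of intervals in an intersection is at most the sum of the individual numbers, so
$$|Z_k|\le2^{k+1}(sk)^{Ck}.$$
By (5.3), $\log s$ is at least a constant multiple of $2^k/k$ for large $k$. This proves (i).

(ii) Manders and Adleman [19] proved that it is NP-complete to decide whether $a\xi^2+b\zeta=z$ has a solution in natural numbers, given positive integers $a,b,z$ in binary. For an instance of length $n$, put $k=3+\lceil\log_2n\rceil$.

Any solution has $\xi,\zeta\le z\le2^n$, so both numbers lie in $Z_k$ by (5.3). By (5.1) and (5.2), $J^*(0,0,k+1,z,a,b)$ is zero if there is a solution, and at least $\Delta_{k+1}$ otherwise. Since $1/\Delta_{k+1}$ is polynomial in $n$, accuracy $\epsilon=n^{-O(1)}$ distinguishes the two cases. $\square$

The same reduction shows that an algorithm evaluating $J^*(x)$ in time $\exp(\epsilon^{-o(1)})$ times a polynomial in the length of $x$ would solve every NP problem in time $2^{n^{o(1)}}$. Unless that is possible, no other representation of the answer avoids the exponential cost.

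PROPOSITION 5.2. *For every $c>0$ there is a model satisfying (S.1)–(S.4) in which, for all small $\epsilon$, every step function within $\epsilon$ of $J^*$ has size at least $\exp(\epsilon^{-c})$.*

*Proof.* Fix $d\ge2$. Let $D\ge d(2d)^d$ be a common multiple of the Vandermonde determinants of all $d$-element subsets of $\{1,\dots,2d\}$.

The state is $(k,z,v)$ with $z\ge0$ and $v\ge1$, and each stage is a rest of unit length. With $w=v^{1/d}$, a decision consists of $u_*\in\{0,\dots,D-1\}$ and a polynomial $P$ of degree less than $d$, with nonnegative real coefficients, such that $z=u_*+DP(w)$. At the end of the stage a unit cost is paid if $k=0$ and $z\notin\{0,\dots,2D-1\}$. The next state is $(k-1,P(j),w)$, where $j$ is uniform on $\{1,\dots,2d\}$.

Take an integer $k\ge0$ and $v=2^{d^k}$. If $z<Dv$ is an integer and $k\ge1$, use the base $w$ digits of $\lfloor z/D\rfloor$ as the coefficients of $P$. Each $P(j)$ is then an integer below $Dw$. By induction, $J^*(k,z,v)=0$.

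If $z$ is not an integer and $k\ge1$, fewer than $d$ of the values $P(j)$ are integers. Otherwise Cramer's rule would give $DP$ integer coefficients, and $z$ would be an integer. By induction, $J^*(k,z,v)\ge\Delta_k$.

As in Theorem 5.1, an approximation within $\Delta_k/3$ has size at least $2^{d^k}$. It remains to choose $d$ with $\log d>c(\eta+\log2)$. $\square$

## 6. Arbitrary jump distributions and the capacity expansion problem.

Suppose that $R_o$ and $R_f$ also depend semialgebraically on a mark $\xi$, drawn afresh at each stage from a law $\mu$ on a fixed semialgebraic set. The weights do not depend on $\xi$. Write $Q_\mu,T_\mu,U_\mu,J^*_\mu$ for the resulting objects, and $\mu_n$ for the empirical law of $n$ independent marks.

THEOREM 6.1. *Assume (S.1)–(S.3) in this form, and suppose $\|U_\mu^r1\|\le1/2$ for one $r$ and all $\mu$. There are constants $C,c$, independent of $\mu$, such that for $0<\pi<1$ and $n\ge C\epsilon^{-c}\log(2/\pi)$ the following hold with probability at least $1-\pi$:*

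(i) *$\|J^*_{\mu_n}-J^*_\mu\|\le\epsilon$;*

(ii) *every Borel stationary policy that is $\epsilon$-optimal for $\mu_n$ is $4H\epsilon$-optimal for $\mu$.*

*Proof.* In this proof allow real coefficients, and measure a step function by a bound $s\ge2$ on the sum of the degrees of its defining polynomials. Facts (R.1) and (R.2) remain valid as polynomial bounds on this quantity and on the number of sign vectors [2]. Lemma 2.1 is unchanged.

If $\psi(v,\xi)$ is such a function, then for fixed $\xi_1,\dots,\xi_n$ the vector $(\psi(v,\xi_i))_{i\le n}$ takes at most $(ns)^C$ values as $v$ varies. Symmetrization, the maximal inequality for a finite set of vectors, and the bounded differences inequality [5, section 3] therefore give, with probability at least $1-\pi$,
$$\sup_v\Big|\int\psi(v,\xi)\,(\mu_n-\mu)(d\xi)\Big|\le C\|\psi\|\sqrt{\frac{\log(ns/\pi)}n}. \tag{6.1}$$

In particular, some list of marks, of length polynomial in $s$ and the reciprocal accuracy, approximates the integral uniformly in $v$. Use such a list together with the grid in Lemma 3.2. With $\delta=\epsilon/(3H)$, the proof of Theorem 3.3 then produces a nonrandom step function $J$ with $\|J-J_\mu^*\|\le\delta$ and $\log s\le C\delta^{-c}$. The constants do not depend on $\mu$.

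Apply (6.1) to $\psi=J\circ R$ and the observed sample. After increasing $C$ and $c$ in the statement, the right side is at most $\delta$. Since $\int\rho\,d\omega\le1$, we obtain
$$\|Q_{\mu_n}J_\mu^*-Q_\mu J_\mu^*\|\le3\delta. \tag{6.2}$$
Thus $\|T_{\mu_n}J_\mu^*-J_\mu^*\|\le3\delta$, and (3.3) gives (i).

If $\phi$ is $\epsilon$-optimal for $\mu_n$, then $g+Q_{\mu_n}J^*_{\mu_n}\le J^*_{\mu_n}+\epsilon$ along $\phi$. By (i) and (6.2), $g+Q_\mu J^*_\mu\le J^*_\mu+4\epsilon$ along $\phi$. Now (3.4) gives (ii). $\square$

We return to the capacity expansion problem in the form studied in [1]. The state $(y,z)\in[0,\bar y]\times\mathbb R$ records the investment in the current plant and the excess capacity. A decision $\theta\in[0,\bar y-y]$ produces the segment $(\min(\bar ct,\theta),0)$, with cost rate $h(z)+\bar c\,I\{\bar ct<\theta\}$. At a constant rate $\lambda$, demand reduces $z$ by a random amount $\xi\ge0$. On completion the state jumps to $(0,z+\bar L)$.

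Here $B=\theta/\bar c$ if $\theta=\bar y-y$, and $B=\infty$ otherwise. An optimal policy can fail to exist [11], and [1] excludes decisions that stop just short of completion. We retain all decisions.

Suppose the constants are rational and $h\ge0$ is bounded and semialgebraic. Put
$$\beta=\frac\lambda{\lambda+\eta},\qquad w=e^{-(\lambda+\eta)B},\qquad \gamma_0=\beta+(1-\beta)e^{-(\lambda+\eta)\bar y/\bar c}<1.$$
Then $Q1=\beta(1-w)+w$, which is at most $\gamma_0$ when $y=0$. Every boundary jump leads to $y=0$, so
$$QU1\le\beta(1-w)+w\gamma_0\le\gamma_0 .$$
Hence $\|U^21\|\le\gamma_0$ for every law of $\xi$, and Theorem 6.1 applies.

Theorem 3.3 computes a policy that is $\epsilon$-optimal for the unmodified problem whenever the law of $\xi$ has the form allowed by (S.3). Examples are finite laws with rational data, and the unit exponential law, for which one takes $\xi=\omega/(1-\omega)$ with weight $(1-\omega)^{-2}e^{-\xi}$.

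If $h$ is semialgebraic with at most linear growth and $\xi$ has finite variance, the algorithmic conclusion holds on each fixed bounded set of initial states. Indeed, $h-\min(h,N)\le h^2/N$, and at most $1+\bar ct/\bar y$ plants are completed by time $t$. Truncation at $N$ therefore changes the cost of every policy by $O((1+z^2)/N)$. Carrying $1/N$ as a state coordinate and dividing the costs by $N$ places all these truncations in one bounded model.

## 7. Concluding remarks.

For semialgebraic models satisfying (S.1)–(S.4), the trajectory segment method can be carried out to any prescribed accuracy without assumptions on how the boundary is approached. The continuity assumptions of [1] do not improve the form of its worst case cost. Finite branching does, reducing it from exponential to polynomial.

The results concern a fixed model. The exponents depend on its dimension and contraction rate, and no attempt has been made to make the algorithms practical. Optimality is relative to the given family of segments. The effective results also require semialgebraic paths, so they do not directly cover transcendental flows. Both restrictions matter here, because an arbitrarily small change in a path can change whether it reaches the boundary.
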